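# SEMIDEFINITE CRITERIA FOR ORTHOGONAL PROCRUSTES ROTATION OF MORE THAN TWO MATRICES

Claude

*Autonomous unpublished manuscript*

Two matrices are in maximal agreement exactly when their cross-product is symmetric and positive semidefinite. It is asked how far conditions of this kind can be carried for $m$ matrices with $k$ columns. A semidefinite criterion is a linear matrix inequality, of any order and with any number of auxiliary unknowns, that decides for all data whether a rotation is within a given amount of the best fit. Such a criterion is constructed for three or four matrices with two columns, which gives a necessary and sufficient condition for maximal agreement in those cases. No criterion exists when $m\ge3$ and $k\ge3$, or when $m\ge6$ and $k=2$. Together with the elementary cases $m=2$ and $k=1$, this settles every case except $m=5$, $k=2$. When $m\ge8$ and $k\ge2$, even exact maximality cannot be characterized by a linear matrix inequality.

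Key words: generalized Procrustes analysis, global optimality, semidefinite programming, sums of squares.

## The Problem of Recognizing a Best Fit

Let $A_1,\dots,A_m$ be real matrices of order $n\times k$. Orthogonal matrices $T_1,\dots,T_m$ bring them to a best least-squares fit when they maximize

$$g=\sum_{i<j}\operatorname{tr}S_{ij},\qquad S_{ij}=T_i'A_i'A_jT_j .$$

Write $S$ for the collection of all $S_{ij}$ with $i<j$. The highest value that further rotation can produce is

$$g^*=\max\sum_{i<j}\operatorname{tr}N_i'S_{ij}N_j ,\tag{1}$$

where the $N_i$ range over the orthogonal group $O(k)$.

For $m=2$, Ten Berge [1977, Theorem 2], following Fischer and Roppert, showed that $g=g^*$ if and only if $S_{12}$ is symmetric and positive semidefinite (SPSD). For $m>2$ he examined two extensions. It is sufficient that every $S_{ij}$ be SPSD, and it is necessary that every $\sum_{j\ne i}S_{ij}$ be SPSD. He showed that neither condition characterizes the maximum, and supplied two upper bounds for estimating the shortfall $g^*-g$.

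Later work has narrowed this gap. Shapiro and Botha [1988] obtained a dual bound, and Won, Zhou and Lange [2021] gave an eigenvalue condition that is sufficient for a maximum. The underlying semidefinite relaxation has an approximation guarantee [Bandeira, Kennedy & Singer, 2016], and it is exact for sufficiently precise noisy copies of one matrix [Ling, 2023]. Local conditions become sufficient when enough zero columns are appended [Boumal, Voroninski & Bandeira, 2020; see also Ling, 2026]. These results leave open whether some more elaborate semidefinite condition is both necessary and sufficient for arbitrary data.

We define a *semidefinite criterion* for $(m,k)$ as a real symmetric matrix $H(S,t,y)$ whose entries are affine functions of $S$, of a real number $t$, and of finitely many auxiliary unknowns $y$, such that for all data and all $t$

$$g^*-g\le t\quad\text{if and only if}\quad H(S,t,y)\text{ is SPSD for some }y.\tag{2}$$

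If (2) is required only for $t=0$, we speak of a *semidefinite test*. The matrix $H$ may depend on $m$ and $k$ in any way, and its order is not restricted. Linear equations and inequalities, and any finite number of real or Hermitian semidefiniteness conditions, can be combined into one such matrix. The number of rows $n$ is arbitrary, so every $S$ occurs: one may add large diagonal blocks to $S$ and factor the resulting supermatrix. Ten Berge's Theorem 2 is a semidefinite test for $m=2$. Our main result is the following.

*Theorem 1.* Let $m\ge2$, $k\ge1$ and $(m,k)\ne(5,2)$. A semidefinite criterion for $(m,k)$ exists if and only if $m=2$, or $k=1$, or $k=2$ and $m\le4$. If $m\ge8$ and $k\ge2$, no semidefinite test exists either.

TABLE 1
Existence of a Semidefinite Criterion

| | $m=2$ | $m=3,4$ | $m=5$ | $m\ge6$ |
|---|---|---|---|---|
| $k=1$ | yes | yes | yes | yes |
| $k=2$ | yes | yes | undecided | no |
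| $k\ge3$ | yes | no | no | no |

Besides the case $(5,2)$, we leave undecided whether a test can exist for $m\le7$ in the cases that have no criterion.

The first row and column of Table 1 are elementary. For $k=1$, the inequality $g^*\le g+t$ is a finite system of linear inequalities, one for each choice of signs. For $m=2$, $g^*$ is the sum of the singular values of $S_{12}$. This sum is at most $\gamma$ exactly when $S_{12}$ is the off-diagonal block of an SPSD matrix of order $2k$ with trace at most $2\gamma$.

The negative entries are not statements about computing time. The problem is already NP-hard for $k=1$, where a criterion exists, whereas Theorem 1 excludes criteria of every size for problems of one fixed size. The rest of Theorem 1 is contained in Theorems 2, 5, 7 and 8.

## A Necessary and Sufficient Condition when $m\le4$ and $k=2$

It suffices to treat $m=4$, since zero matrices may be added. Let $J=\operatorname{diag}(1,-1)$. Each $N_i$ is $J^{e_i}$ times a rotation through an angle $\theta_i$, where $e_i$ is 0 or 1. A common right factor does not affect (1), so we may take $e_1=0$. This leaves eight *reflection patterns*.

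Fix a pattern. If $J^{e_i}S_{ij}J^{e_j}$ has entries $s_{ab}$, put $c_{ij}=s_{11}+s_{22}+\mathrm i(s_{21}-s_{12})$. With $z_j=e^{\mathrm i\theta_j}$, the sum in (1) becomes

$$\phi(z)=\operatorname{Re}\sum_{i<j}c_{ij}\bar z_iz_j .$$

By a *multiplier* we mean a function $a+\operatorname{Re}(bx)$ on the circle $|x|=1$, with $a$ real and $b$ complex. For a real number $\gamma$ and multipliers $\lambda$ and $\mu$, define

$$M(x)=\begin{bmatrix}2\gamma-2\operatorname{Re}(c_{12}x)-\lambda(x)-\mu(x)&-c_{13}-c_{23}\bar x&-c_{14}-c_{24}\bar x\\-\bar c_{13}-\bar c_{23}x&\lambda(x)&-c_{34}\\-\bar c_{14}-\bar c_{24}x&-\bar c_{34}&\mu(x)\end{bmatrix}.\tag{3}$$

Write $M(x)=M_0+xM_1+\bar xM_1^*$, where the asterisk denotes the conjugate transpose. Note that $M_1$ is lower triangular.

*Theorem 2.* Let $m=4$ and $k=2$. Then $g^*\le\gamma$ if and only if, for each of the eight reflection patterns, there are multipliers $\lambda,\mu$ and a Hermitian $3\times3$ matrix $Y$ for which

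$$\begin{bmatrix}Y&M_1\\M_1^*&M_0-Y\end{bmatrix}\tag{4}$$

is positive semidefinite. In particular, $g$ is maximal if and only if this condition holds with $\gamma=g$.

*Proof.* The matrix Fejér–Riesz theorem [Rosenblum, 1968] states that a matrix trigonometric polynomial of degree one which is positive semidefinite on the circle can be written as $(Q_0+xQ_1)^*(Q_0+xQ_1)$. Hence (4) can be made positive semidefinite by a choice of $Y$ if and only if $M(x)$ is positive semidefinite for all $|x|=1$. Fix a pattern, and call $\gamma$ *admissible* if suitable multipliers achieve this.

For $x=z_2/z_1$ and $v=(z_1,z_3,z_4)'$ the multipliers cancel, and

$$v^*M(x)v=2\gamma-2\phi(z).\tag{5}$$

Thus an admissible $\gamma$ is at least $\max\phi$. We must show that $\max\phi$ is itself admissible.

All large $\gamma$ are admissible, and raising $\gamma$ preserves admissibility. The diagonal of (3) gives $0\le\lambda,\mu\le2\gamma+2|c_{12}|$. Therefore admissibility is preserved under limits of $\gamma$ and of the $c_{ij}$. By continuity we may assume that

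$$c_{34}\ne0,\qquad c_{13}c_{24}\ne c_{14}c_{23}.\tag{6}$$

Let $\gamma$ be the least admissible value, and let $M$ be a corresponding matrix (3).

It is enough to find a point $x$ and a nonzero positive semidefinite $X$ with constant diagonal such that $M(x)X=0$. To see this, write $X=VV^*$, where $V$ has $r$ independent columns. If $r\ge2$, then $r^2>3$, so there is a nonzero Hermitian $K$ for which $VKV^*$ has zero diagonal. Multiply $K$ by a real number so that its smallest eigenvalue is $-1$. Then $V(I+K)V^*$ has the required properties and lower rank. We may therefore suppose that $X=vv^*$, where the entries of $v$ have modulus one. Equation (5) then gives $\gamma=\max\phi$.

Consider the compact set $Z$ of pairs $(x,v)$ with $|x|=1$, $\|v\|=1$ and $M(x)v=0$. There cannot be multipliers $\lambda_1,\mu_1$ such that

$$\lambda_1(x)\left(|v_2|^2-|v_1|^2\right)+\mu_1(x)\left(|v_3|^2-|v_1|^2\right)>0\quad\text{throughout }Z.$$

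Otherwise, adding a small positive multiple of $(\lambda_1,\mu_1)$ to $(\lambda,\mu)$ would make $M$ positive definite on the whole circle, and $\gamma$ could be lowered. By the separation theorem, a finite convex combination of these linear functionals of $(\lambda_1,\mu_1)$ is zero. Collecting the terms with the same $x$, we obtain distinct points $x_1,\dots,x_p$ and nonzero positive semidefinite matrices $X_s$ with $M(x_s)X_s=0$, such that

$$\sum_{s=1}^p\tau(x_s)X_s\ \text{ has constant diagonal for every multiplier }\tau .\tag{7}$$

If $p\le3$, some multiplier is one at $x_1$ and zero at the other points. Then $X_1$ has constant diagonal, and we are done.

Suppose that $p\ge4$. The determinant of $M$ is a nonnegative trigonometric polynomial of degree at most three with at least four zeros, so it vanishes identically. Its coefficient of $x^3$ is $\det M_1$. Since $M_1$ is triangular, one diagonal entry of $M$ is constant.

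Let $B(x)$ be the adjugate of $M(x)$. It is positive semidefinite, and $MB=0$. The squared moduli of the off-diagonal entries of $M$ have degree at most one. Hence the two principal minors of order two that contain the constant diagonal entry are multipliers. These minors are diagonal entries of $B$, say $B_{aa}$ and $B_{bb}$. Let $d$ be the remaining index.

The sum $B_{aa}+B_{bb}$ is not identically zero. If it were, and $B_{dd}$ were not, column $d$ of $M$ would vanish identically, contrary to (6). If all of $B$ vanished, we would have

$$\lambda\mu=|c_{34}|^2,\qquad (c_{13}+c_{23}\bar x)c_{34}=-\lambda\,(c_{14}+c_{24}\bar x).$$

The first equation makes $\lambda$ constant, and the second then contradicts (6).

It follows that $B$ vanishes at no more than one point $x_0$ of the circle. Put $\omega(x)=|x-x_0|^2$ if there is such a point, and $\omega=1$ otherwise. In the first case every entry of $B$ vanishes to second order at $x_0$, by semidefiniteness, and $(B_{aa}+B_{bb})/\omega$ is a positive constant. In both cases $C=B/\omega$ is continuous, positive semidefinite and nowhere zero, and $MC=0$. Wherever $\omega(x_s)>0$, the matrix $M(x_s)$ has rank two, so $X_s$ is a positive multiple of $C(x_s)$.

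Apply (7) with $\tau=B_{aa}-B_{bb}$ and compare the diagonal entries $a$ and $b$. A positively weighted sum of the values of $\omega\,(C_{aa}-C_{bb})^2$ at the points $x_s$ is then zero. Thus the multiplier $B_{aa}-B_{bb}$ has at least four zeros, and $C_{aa}=C_{bb}$ identically.

Next apply (7) with $\tau=\omega$ and compare the entries $a$ and $d$. This shows that $C_{aa}-C_{dd}$ is neither everywhere positive nor everywhere negative. At one of its zeros, $C$ has constant diagonal. This completes the proof of Theorem 2.

The rank reduction used above is the familiar argument about extreme complex correlation matrices [Christensen & Vesterstrøm, 1979]. It makes the usual relaxation exact for three unimodular unknowns, but that relaxation fails for four. Enlarged relaxations for four unknowns were studied by Jarre, Lieder, Liu and Lu [2020] and by Sinjorgo, Sotirov and Anjos [2024], where, to our knowledge, exactness was left as a conjecture. The contribution of Theorem 2 is the proof of exactness.

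## An Obstruction for the General Case

The negative results use the method by which Scheiderer [2018] showed that certain convex sets have no semidefinite representation. We follow the approach of Fawzi [2021], which starts from the factorization theorem of Gouveia, Parrilo and Thomas [2013]. The two theorems of this section adapt that method to our setting. The new work lies in the next three sections, where the obstruction is located in the Procrustes problem.

Hold one of the $N_i$ fixed at $I$, so that the others range over $G=O(k)^{m-1}$. Let $\mathcal F(m,k)$ be the space of functions on $G$ spanned by 1 and the entries of the products $N_iN_j'$. Its members are exactly the functions

$$F(N)=t+g-\sum_{i<j}\operatorname{tr}N_i'S_{ij}N_j ,\tag{8}$$

and $F$ is nonnegative if and only if $g^*-g\le t$.

We say that $(m,k)$ has a *finite square basis* if there are finitely many semialgebraic functions on $G$ such that every strictly positive member of $\mathcal F(m,k)$ is a sum of squares of linear combinations of them. Two standard facts will be used [Bochnak, Coste & Roy, 1998]. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function on $G$ is analytic on a dense open subset.

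*Theorem 3.* (a) Let $\mathcal K$ be a set of nonnegative members of $\mathcal F(m,k)$ that is a linear image of the solution set of a linear matrix inequality. Then all members of $\mathcal K$ are sums of squares of linear combinations of one finite set of semialgebraic functions on $G$.

(b) If a semidefinite criterion exists for $(m_1,k_1)$, then $(m,k)$ has a finite square basis whenever $2\le m\le m_1$ and $k\le k_1$.

*Proof.* (a) Let the inequality require $H(w)$ to be SPSD, and let $F_w$ be the image of $w$. Restrict $w$ to the affine hull of the solution set. The null space of $H$ at a relative interior point of the solution set is annihilated by $H(w)$ for every solution $w$, and hence on the whole affine hull. After removing this null space, we may assume that $H(w)$ is positive definite for some $w$.

For each $N$, the function $w\mapsto F_w(N)$ is affine and is nonnegative on the solution set. By semidefinite duality there are an SPSD matrix $Z(N)$ and a number $c(N)\ge0$ such that, for all $w$ in the affine hull,

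$$F_w(N)=\operatorname{tr}Z(N)H(w)+c(N).$$

Select $Z$ and $c$ semialgebraically. For a solution $w$, the right-hand side equals $\|Z(N)^{1/2}H(w)^{1/2}\|^2+c(N)$, where $\|\cdot\|$ is the Frobenius norm. Thus $c^{1/2}$ and the entries of $Z^{1/2}$ are the required functions.

(b) Adding zero matrices reduces the claim to $m=m_1$. By (8), part (a) applies to the set of all nonnegative members of $\mathcal F(m,k_1)$. Extend a strictly positive $F\in\mathcal F(m,k)$ by bordering its coefficient matrices with zeros, and add

$$c\sum_i\sum_{a>k}\left(1-(N_i)_{aa}\right).$$

This sum is nonnegative, and it vanishes only when every $N_i$ belongs to $O(k)\oplus I$. By compactness, the extension is positive for large $c$. Restricting its squares to these matrices proves (b). □

For the next theorem, take analytic coordinates $(x,\eta)$ centered at the identity of $G$. Give weight one to the entries of $x$ and weight two to those of $\eta$. We write $F\sim_jP$ if $P$ is a weighted homogeneous polynomial of weight $j$, possibly zero, and all Taylor terms of $F-P$ have weight greater than $j$.

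*Theorem 4.* Let $F_0,\dots,F_4\in\mathcal F(m,k)$ satisfy $F_j\sim_jP_j$. Suppose that $F_4$ is positive on $G$ except at the identity, and that $P_4$ is positive except at the origin. If $P=P_0+\dots+P_4$ is nonnegative but is not a sum of squares of polynomials, then $(m,k)$ has no finite square basis.

*Proof.* For small $\varepsilon>0$, put $F^\varepsilon=\sum_j\varepsilon^{4-j}F_j$. Uniformly on bounded sets,

$$\varepsilon^{-4}F^\varepsilon(\varepsilon x,\varepsilon^2\eta)=P(x,\eta)+O(\varepsilon).\tag{9}$$

At any point of $G$ where $F^\varepsilon\le0$ we have $F_4=O(\varepsilon)$, so that point is close to the identity. Put $\rho=\|x\|+\|\eta\|^{1/2}$. Near the identity, $F_4\ge c\rho^4$ for some $c>0$, and $F_j=O(\rho^j)$. Hence $F^\varepsilon\le0$ implies $\rho=O(\varepsilon)$. Since $P\ge0$, it follows from (9) that, for some constant $C$, the function $F^\varepsilon+C\varepsilon^5$ is strictly positive on $G$.

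Suppose that a finite square basis exists. The space $\mathcal F(m,k)$ is invariant under the translations $N_i\mapsto U_iN_i$. We may therefore translate the basis so that its members are analytic near the identity. By Gaussian elimination, the span of their germs has a basis $u_1,\dots,u_r$ whose lowest-weight parts $\hat u_1,\dots,\hat u_r$ are linearly independent polynomials. If $\hat u_a$ has weight $d_a$, then

$$u_a^\varepsilon(x,\eta)=\varepsilon^{-d_a}u_a(\varepsilon x,\varepsilon^2\eta)$$

converges to $\hat u_a$ uniformly on the unit cube. For suitable SPSD matrices $\Gamma^\varepsilon$ we have

$$\varepsilon^{-4}F^\varepsilon(\varepsilon x,\varepsilon^2\eta)+C\varepsilon=\sum_{a,b}\Gamma^\varepsilon_{ab}\,u^\varepsilon_au^\varepsilon_b .$$

Integrate this identity over the cube. The matrices with entries $\int u_a^\varepsilon u_b^\varepsilon$ have a positive definite limit, so the $\Gamma^\varepsilon$ are bounded. Along a subsequence we obtain $P=\sum\Gamma_{ab}\hat u_a\hat u_b$ with $\Gamma$ SPSD. This makes $P$ a sum of squares, a contradiction. □

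Nonnegative quartics that are not sums of squares have been known since Hilbert [1888]. The task is to find such quartics in the restricted families that the Procrustes problem can produce.

## Six Matrices with Two Columns

*Theorem 5.* The pair $(6,2)$ has no finite square basis. Hence no semidefinite criterion exists when $m\ge6$ and $k\ge2$.

*Proof.* For real $w$ and complex $\zeta$, consider the real quartic

$$p=\kappa\left[(w^2-5w+4)^2+(|\zeta|^2-w)^2\right]-\operatorname{Re}\zeta^3+\frac{7w-4}{3}+\frac1{20}.\tag{10}$$

The bracket vanishes only on the two circles $w=r^2$, $\zeta=re^{\mathrm i\theta}$, with $r=1,2$. On these circles

$$p=r^3(1-\cos3\theta)+\tfrac1{20}>0 .$$

The quartic part of the bracket is positive definite. We may therefore fix $\kappa$ so large that $p\ge0$ everywhere.

Let $L$ be the linear functional obtained by multiplying by $1+2a_r\cos3\theta$ on circle $r$, averaging over $\theta$, and adding the two results. Take $a_1=2$ and $a_2=9/10$. Then

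$$L(p)=(1-a_1)+8(1-a_2)+\tfrac1{10}=-\tfrac1{10}.$$

On circle $r$, a real polynomial $h$ of degree at most two has the form $h_r+2\operatorname{Re}(b_re^{\mathrm i\theta}+cr^2e^{-2\mathrm i\theta})$, with the same $c$ on both circles. Consequently

$$L(h^2)=\sum_r\left[h_r^2+2|b_r+a_rcr^2|^2+2|c|^2r^4(1-a_r^2)\right]\ge0,$$

because $\sum_r r^4(1-a_r^2)=1/25$. Thus $p$ is not a sum of squares.

It remains to realize $p$. Fix $N_6=I$ and take

$$F_4=\frac\kappa2\left(\|3I-N_1-N_2-N_3\|^2+\|2I-N_4-N_5\|^2\right).$$

An average of orthogonal matrices equals $I$ only when each of them does. So $F_4$ vanishes only at the identity of $O(2)^5$. Near the identity, represent $N_j$ by $z_j=e^{\mathrm i\theta_j}$, and use the coordinates

$$\theta_j=\eta_1+\tfrac2{\sqrt3}\operatorname{Im}\left(\zeta e^{2\pi\mathrm ij/3}\right)\quad(j=1,2,3),\qquad\theta_4=\eta_2+w,\qquad\theta_5=\eta_2-w .$$

Here $\zeta$ and $w$ have weight one. Expansion gives

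$$\alpha=3-z_1-z_2-z_3\sim_2|\zeta|^2-3\mathrm i\eta_1,\qquad\beta=2-z_4-z_5\sim_2w^2-2\mathrm i\eta_2,\qquad\nu=\frac{z_4-z_5}{2\mathrm i}\sim_1w .$$

In particular, $F_4\sim_4\kappa(|\zeta|^4+w^4+9\eta_1^2+4\eta_2^2)$.

The real and imaginary parts of every $z_i\bar z_j$ are restrictions of members of $\mathcal F(6,2)$. The real parts of $\alpha\bar\nu$, $\beta\bar\nu$, $\nu\bar\nu$ and $\nu$ therefore supply $w|\zeta|^2$, $w^3$, $w^2$ and $w$. Finally, with indices taken modulo three,

$$\sum_{j=1}^3\operatorname{Im}z_j\bar z_{j+1}\ \sim_3\ -\frac16\sum_{j=1}^3(\theta_j-\theta_{j+1})^3=-\operatorname{Re}\zeta^3 .$$

Together with the constant, these are all the terms of (10) of degree below four. We can thus choose $F_0,\dots,F_3$ so that $P=p+\kappa(9\eta_1^2+4\eta_2^2)$. Setting $\eta=0$ shows that $P$ is not a sum of squares. Theorems 4 and 3(b) complete the proof. □

## Three Matrices with Three Columns

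With three matrices, both the quartic and the cubic terms of $P$ are more tightly constrained. We first construct a suitable polynomial. Its failure to be a sum of squares will be detected at six real points and one conjugate pair of points on three quadrics. Functionals of this type were studied by Blekherman [2012].

*Theorem 6.* Let $\lambda=25/28$. There are a number $\varepsilon$ and a polynomial $\ell(s,u,v)$ of degree at most two such that

$$p=(s^2-u^2-\lambda v^2)^2+4s^2(u^2+v^2)-8s^2u+\varepsilon v(s^2+u^2-\lambda v^2)+\ell\tag{11}$$

is nonnegative and is not a sum of squares.

*Proof.* We work with forms in $(x_0,s,u,v)$. Put $\tau=1/50$ and

$$q_1=s^2-u^2-\lambda v^2+\tfrac{13}{14}x_0^2,\qquad q_2=2s(u-x_0)+2\tau vx_0,\qquad q_3=2sv-2\tau(u+x_0)x_0 .$$

At $x_0=1$, the sum $\sum q_i^2$ equals the first three terms of (11) plus a polynomial of degree two.

We begin by finding the common zeros of the $q_i$ in complex projective space. The forms $q_2$ and $q_3$ have no common factor, so their intersection has degree four. It contains the line $x_0=s=0$ and the twisted cubic

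$$(x_0,s,u,v)=\left(\xi^2+1,\ \tau\xi(\xi^2+1),\ \xi^2-1,\ 2\xi\right),\tag{12}$$

and therefore consists of these two curves. On the line, $q_1$ vanishes at $Z=(0,0,\mathrm i\sqrt\lambda,1)$ and at its conjugate. On (12), normalized to $x_0=1$,

$$28q_1=28\tau^2\xi^2-2+\frac{12\xi^2}{(\xi^2+1)^2}.$$

This even function is negative at 0, positive at 1, negative at 5, and positive for large $\xi$. It yields six real common zeros $Z_1,\dots,Z_6$, which we normalize to $x_0=1$. The intersection of the three quadrics is finite and contains eight distinct points. By Bézout's theorem there are no others, and the intersection is transversal at each of them.

The four polynomials in (12) span all polynomials in $\xi$ of degree at most three. Quadratic forms can therefore take arbitrary values at $Z_1,\dots,Z_6$. Moreover, the form $e=u^2+v^2-x_0^2$ vanishes at these six points, while $e(Z)=1-\lambda$.

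Choose a real quadratic form $h_1$ such that

$$p_1=x_0v(s^2+u^2-\lambda v^2)+x_0^2h_1$$

vanishes at $Z_1,\dots,Z_6$. It also vanishes at $Z$ and $\bar Z$. Forms that meet transversally in finitely many points, and whose number equals the dimension of the projective space, generate the homogeneous ideal of those points [see Eisenbud, Green & Harris, 1996]. Hence $p_1=2\sum q_ir_i$ for real quadratic forms $r_i$.

Differentiate this identity at $Z$ with respect to $u$, $s$ and $x_0$. With $u=\mathrm i\sqrt\lambda$, the results are

$$r_1(Z)=0,\qquad r_3(Z)=-u\,r_2(Z),\qquad-2\lambda=4\tau\left(r_2(Z)-u\,r_3(Z)\right)=4\tau(1-\lambda)\,r_2(Z).$$

Thus $r_2(Z)$ is real and nonzero, and

$$\kappa=\sum r_i(Z)^2=(1-\lambda)\,r_2(Z)^2>0 .\tag{13}$$

For small real $\varepsilon$, the implicit function theorem gives common zeros $Z_j^\varepsilon$ and $Z^\varepsilon$ of the forms $q_i+\varepsilon r_i$. They tend to $Z_j$ and $Z$, and the $Z_j^\varepsilon$ are real. In the dual of the ten-dimensional space of real quadratic forms $h$, the annihilator of these three forms has dimension seven. It contains the functionals

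$$h(Z_1^\varepsilon),\ \dots,\ h(Z_6^\varepsilon),\quad\operatorname{Re}h(Z^\varepsilon),\quad\operatorname{Im}h(Z^\varepsilon).$$

At $\varepsilon=0$ the first seven are independent, as interpolation and the form $e$ show. For small $\varepsilon$ it follows that

$$\operatorname{Im}h(Z^\varepsilon)=c_0(\varepsilon)\operatorname{Re}h(Z^\varepsilon)+\sum_{j=1}^6c_j(\varepsilon)\,h(Z_j^\varepsilon),$$

with continuous coefficients. Taking $h=e$ gives $c_0(0)=0$. By the Cauchy–Schwarz inequality there is a constant $C>0$ such that, for all small $\varepsilon$, the functional

$$L_\varepsilon(f)=\operatorname{Re}f(Z^\varepsilon)+C\sum_{j=1}^6f(Z_j^\varepsilon)$$

is nonnegative on the square of every real quadratic form.

Now fix $\delta$ with $0<6C\delta<\kappa$. Choose a real quadratic form $h_2$ such that $p_2=x_0^2h_2-\sum r_i^2$ equals $\delta$ at each of $Z_1,\dots,Z_6$. Define

$$f_\varepsilon=\sum q_i^2+\varepsilon p_1+\varepsilon^2x_0^2h_2=\sum(q_i+\varepsilon r_i)^2+\varepsilon^2p_2 .\tag{14}$$

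On the real unit sphere, $p_2$ is positive in a neighborhood of the common zeros of the $q_i$. Outside that neighborhood, $\sum q_i^2$ is bounded away from zero. The two expressions in (14) therefore show that $f_\varepsilon\ge0$ for small $\varepsilon$.

On the other hand, (13) and (14) give

$$\lim_{\varepsilon\to0}\varepsilon^{-2}L_\varepsilon(f_\varepsilon)=-\kappa+6C\delta<0 .$$

So $f_\varepsilon$ is not a sum of squares for small $\varepsilon\ne0$. Setting $x_0=1$ gives a polynomial of the form (11). This completes the proof of Theorem 6.

*Theorem 7.* The pair $(3,3)$ has no finite square basis. Hence no semidefinite criterion exists when $m\ge3$ and $k\ge3$.

*Proof.* Fix $N_3=I$, and put

$$D=N_1+N_2-2I,\qquad E=\tfrac12(N_1-N_2),\qquad W=\operatorname{diag}(w_1,w_2,w_3)=\operatorname{diag}(1,3,6).$$

The entries of $DD'$, $DE'$, $EE'$ and $E$ belong to $\mathcal F(3,3)$. The function $F_4=\operatorname{tr}WDD'$ is positive on $O(3)^2$ except at $N_1=N_2=I$.

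For $x=(x_1,x_2,x_3)'$, let $\Omega$ be the skew-symmetric matrix with $\Omega y=x\times y$. Define $R$ by

$$R_{aa}=x_a^2-x'x,\qquad R_{ab}=\frac{2w_b}{w_a+w_b}\,x_ax_b\quad(a\ne b).$$

Then $WR$ is symmetric. Since $\Omega^2=xx'-(x'x)I$, the matrix $R-\Omega^2$ is skew-symmetric. With $\eta$ skew-symmetric, the equations

$$N_1=\exp\left(\Omega+\tfrac12(R-\Omega^2+\eta)\right),\qquad N_2=\exp\left(-\Omega+\tfrac12(R-\Omega^2+\eta)\right)$$

define analytic coordinates $(x,\eta)$ at the identity. In these coordinates $D\sim_2R+\eta$ and $E\sim_1\Omega$. Because $\operatorname{tr}WR\eta'=0$, we have $P_4=p_4(x)+\operatorname{tr}W\eta\eta'$, where

$$p_4=\operatorname{tr}WRR'=9x_1^4+7x_2^4+4x_3^4+15x_1^2x_2^2+\tfrac{66}7x_1^2x_3^2+10x_2^2x_3^2 .$$

Clearly $P_4$ is positive away from the origin.

For any $3\times3$ matrix $K$, the choice $F_3=\operatorname{tr}KDE'$ gives $P_3=\operatorname{tr}K(R+\eta)\Omega'$. Completing the square in $\eta$ in $P_4+P_3$ leaves an additional quadratic form in $x$. The entries of $\Omega\Omega'$ and $\Omega$ span all quadratic and linear forms in $x$, so $F_0$, $F_1$ and $F_2$ can supply any polynomial in $x$ of degree at most two. Consequently, for every such polynomial $\ell$ we can arrange that

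$$P=p_4+\operatorname{tr}KR\Omega'+\ell+\operatorname{tr}W(\eta-\eta_K)(\eta-\eta_K)',\tag{15}$$

where $\eta_K$ is skew-symmetric and linear in $x$.

We next determine some of the cubics $\operatorname{tr}KR\Omega'$. For distinct $a,b,c$,

$$(R\Omega')_{ab}=\pm x_c\left(x_b^2+x_c^2+\frac{2w_c}{w_a+w_c}x_a^2\right),$$

and $(R\Omega')_{11}=\frac3{14}x_1x_2x_3$. Combining the entries $(a,b)$ and $(b,a)$ shows that the available cubics include

$$x_1x_2x_3,\qquad x_1\left(\tfrac12x_2^2-\tfrac57x_3^2\right),\qquad x_2\left(\tfrac12x_1^2+\tfrac13x_3^2\right),\qquad x_3\left(\tfrac13x_2^2-\tfrac57x_1^2\right).$$

In the variables $X=\sqrt3\,x_1$, $Y=\sqrt{7/5}\,x_2$ and $Z=\sqrt2\,x_3$, these are nonzero multiples of

$$XYZ,\qquad X(Y^2-Z^2),\qquad Y(X^2+Z^2),\qquad Z(Y^2-X^2),\tag{16}$$

and

$$p_4=(X^2-Z^2)^2+\tfrac{25}7\left[(XZ-Y^2)^2+Y^2(X+Z)^2\right].$$

Finally put $s=X+Z$, $u=2Y$ and $\sqrt\lambda\,v=X-Z$, with $\lambda=25/28$. Then

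$$p_4=\tfrac{25}{112}\left[(s^2-u^2-\lambda v^2)^2+4s^2(u^2+v^2)\right].$$

The two cubic terms of (11) lie in the span of (16), since

$$s^2u=2Y(X^2+Z^2)+4XYZ,\qquad\sqrt\lambda\,v(s^2+u^2-\lambda v^2)=4X(Y^2-Z^2)-4Z(Y^2-X^2).$$

We may therefore choose $K$ and $\ell$ so that the first three terms of (15) add up to $25/112$ times the polynomial of Theorem 6. Then $P\ge0$, and the substitution $\eta=\eta_K$ shows that $P$ is not a sum of squares. Theorems 4 and 3(b) complete the proof. □

## Conditions for Exact Maximality

A test controls only those nonnegative functions (8) that vanish at the identity. That set is not invariant under translation, so Theorem 4 does not apply to it directly. Two additional matrices remove this difficulty.

*Theorem 8.* No semidefinite test exists when $m\ge8$ and $k\ge2$.

*Proof.* We may take $m=8$ and fix $N_6=I$. If a test exists, Theorem 3(a) applies to the set $\mathcal K$ of nonnegative members of $\mathcal F(8,k)$ that vanish at the identity.

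Let $\Theta$ be the plane rotation through $120^\circ$. Embed $O(2)^5$ by replacing $N_i$ with $N_i\oplus I$ for $i\le5$, and by putting

$$N_7=\Theta\oplus I,\qquad N_8=\Theta^2\oplus I .\tag{17}$$

We shall show that every strictly positive function

$$F=c+\sum_{i<j\le6}\operatorname{tr}N_i'C_{ij}N_j$$

in $\mathcal F(6,2)$ is the restriction of a member of $\mathcal K$. This would give $(6,2)$ a finite square basis, contrary to Theorem 5.

We use the following consequence of compactness. Let $\pi$ and $q$ be quadratic forms on a closed cone, with $\pi\ge0$, and with $q>0$ at the nonzero points where $\pi=0$. Then $q+a\pi$ is positive at all nonzero points of the cone when $a$ is large.

Let $\mathcal C_0$ consist of the tuples $E=(E_1,\dots,E_8)$ of $k\times k$ matrices, with $E_6=0$, such that for some $\sigma\ge0$

$$E_i+E_i'+\sigma E_iE_i'=0\qquad\text{for all }i.\tag{18}$$

This cone is closed, since $\sigma$ stays bounded along any sequence with a nonzero limit. For $\sigma>0$, equation (18) says that every $N_i=I+\sigma E_i$ is orthogonal. Let $\tilde E_i$ consist of the first two rows of $E_i$, put $V=-(\tilde E_7+\tilde E_8)/3$, and define

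$$\pi_1=\sum_i\left(\|E_i\|^2-\|\tilde E_i\|^2\right),\qquad\pi_2=\|\Theta\tilde E_7+\Theta^2\tilde E_8\|^2,\qquad\pi_3=\sum_{i\le5}\left(\|\tilde E_i+V\|^2-\|V\|^2\right).$$

For $j=1,2,3$, let $\mathcal C_j$ be the part of $\mathcal C_{j-1}$ where $\pi_j=0$. The forms $\pi_1$ and $\pi_2$ are nonnegative. On $\mathcal C_1$, equation (18) forces each $E_i$ to vanish outside its leading $2\times2$ block, so we may work with these blocks.

Consider a point of $\mathcal C_2$. If $\sigma=0$, then $E_7$ and $E_8$ are multiples of one nonsingular skew-symmetric matrix. Both are then zero, because $\Theta$ and $\Theta^2$ are linearly independent. If $\sigma>0$, then $I+\Theta N_7+\Theta^2N_8=0$. Thus $I+\Theta N_7$ is orthogonal, which forces $\Theta N_7$ to be $\Theta$ or $\Theta^2$. There are accordingly two possibilities.

1. $E_7=E_8=0$. Here $\pi_3=\sum_{i\le5}\|E_i\|^2$, which is positive unless $E=0$.
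2. $\sigma>0$ and (17) holds. Here $\sigma V=(I_2\ \ 0)$, so $\sigma(\tilde E_i+V)$ consists of the first two rows of $N_i$, and $\pi_3=0$.

Hence $\pi_3\ge0$ on $\mathcal C_2$, and the nonzero points of $\mathcal C_3$ are those of the second kind. At these points the quadratic form

$$q=\frac c2\|V\|^2+\sum_{i<j\le6}\operatorname{tr}(\tilde E_i+V)'C_{ij}(\tilde E_j+V)$$

equals $\sigma^{-2}F(N)$, which is positive.

Three applications of the compactness principle give a form $q+a_3\pi_3+a_2\pi_2+a_1\pi_1$ that is nonnegative on $\mathcal C_0$. This form is a linear combination of inner products of rows of the $E_i$. Substituting $E_i=N_i-I$ therefore yields a member of $\mathcal K$, and its restriction to the embedded copy of $O(2)^5$ is $F$. This completes the proof of Theorem 8, and with it the proof of Theorem 1.

## Upper Bounds

Both upper bounds of Ten Berge [1977] are values of semidefinite programs, one being a sum of singular values and the other a multiple of a sum of largest eigenvalues. The same holds for the usual relaxation and for each fixed level of the hierarchy of Lasserre [2001]. In each case, the statement that the bound is at most $g+t$ has the form of the right-hand side of (2). A bound of this form that equaled $g^*$ for all data would be a semidefinite criterion.

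Theorem 1 therefore shows that no such bound can be exact for all data when $m\ge3$ and $k\ge3$, or when $m\ge6$ and $k=2$. For up to four matrices with two columns, the least $\gamma$ allowed by Theorem 2 is a bound of this form that is always attained.
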